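# When does a faulty bidirectional associative memory halt? Sharp thresholds under strong non-reciprocal weight noise

Claude

*Autonomous unpublished manuscript*

**Abstract** A bidirectional associative memory (BAM) that uses the same weights in both directions always halts, so halting does not distinguish true recall from false recall. It was proposed in 1986 that random asymmetry could remove this defect of associative networks. We prove a sharp version of the proposal. The BAM has two layers of $n$ neurons and stores $m$ random pairs, where $\log^6n\le m\le n^{1-\kappa}$ for a fixed $\kappa>0$. The two directions suffer independent open faults at a fixed rate and independent Gaussian multiplicative noise. The noise variance grows with $n$, so that $m$ is a fixed multiple $\lambda$ of the faulty capacity. Recall of a given library pair halts in $O(\log n)$ rounds if $\lambda<2$, and fails to halt for polynomially many rounds if $\lambda>2$. False recall has its threshold at $\lambda=1/2$. Below it, a mixture of three pairs halts at a false memory. Above it, for every $\theta<1-1/(2\lambda)$, no procedure that applies the network to $n^\theta$ adaptively chosen inputs finds a fixed point away from the library pairs and their negatives. This holds even if the procedure knows the library. All statements hold with probability tending to one.

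## 1 Introduction

A BAM [1] stores pairs of bipolar patterns in the connections between two layers. Recall passes a stimulus back and forth until nothing changes. Kosko's stability theorem guarantees that this happens. The guarantee has a price, because the network stops in the same way at a library pair and at a spurious state.

Much is known about fault-free networks. For the Hopfield model, the capacity was determined in [2], convergence and spurious states were treated rigorously in [3], and mixtures of stored patterns were identified in [4]. See [5] for the statistical mechanics of BAM. Leung, Sum and Ho [6] studied a BAM with faulty weights. They found that multiplicative noise of variance $\sigma^2$ divides the capacity $n/(2\log n)$ by $1+\sigma^2$, and that open faults of rate $\epsilon$ multiply it by $1-\epsilon$. In their model one faulty weight serves both directions. If the directions are implemented separately, their faults differ and the stability theorem no longer applies.

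Losing stability may be useful. Parisi [7] and Hertz, Grinstein and Solla [8] proposed that asymmetry keeps spurious states in motion while memories remain still. A network could then tell whether it has recalled something. Mean-field calculations [9] support the idea, but there are two obstacles. First, nearby trajectories of strongly diluted networks fail to merge even during successful retrieval [10]. Second, the calculated mean number of spurious fixed points remains exponentially large [11]. Rigorous mean-field limits such as [12] concern bounded times, and the non-asymptotic theory of [13] concerns message-passing iterations. We know of no earlier theorem in which halting separates true from false recall in an outer product memory.

This paper proves such a theorem. We assume equal layers, Gaussian noise and $\log^6n\le m\le n^{1-\kappa}$. The load relative to the capacity of [6] is
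$$\lambda=\lim_{n\to\infty}\frac{2(1+\sigma^2)\,m\log n}{(1-\epsilon)\,n}\in(0,\infty). \tag{1}$$
Thus $\sigma$ grows at least as a small power of $n$.

Each mixture of library pairs has a *gap* $\gamma$, the smallest signal received by its neurons. A library pair has gap 1, and every other mixture has gap at most $1/2$. The behavior near a mixture is governed by
$$\theta_\gamma=1-2\gamma^2/\lambda .$$
If $\theta_\gamma<0$, recall halts in $O(\log n)$ rounds. If $\theta_\gamma>0$, then after a short transient $n^{\theta_\gamma+o(1)}$ neurons change in each round, for at least $n^{\theta_\gamma-o(1)}$ rounds. Fixed points far from all mixtures cannot be found in $n^\theta$ rounds for any $\theta<1$. The negative statements hold for every adaptive procedure that learns the noise only by applying the network to inputs.

In particular, for $1/2<\lambda<1/(2-\kappa)$ all library pairs are attracting fixed points. A recall that halts within a small power of $n$ rounds has then, with high probability, returned exactly a library pair or its negative.

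The exponent has a simple heuristic explanation, in the style of the distance maps of [10]. The density of net inputs at zero is about $\phi=n^{-\gamma^2/\lambda}$. Changing $d$ neurons should therefore change about $n\phi\sqrt{d/n}$ others, and this map has the fixed point $d=n\phi^2=n^{\theta_\gamma}$. The difficulty is that the noise is frozen and is reused polynomially many times.

Our proof combines several known tools: sprinkling [14], Gaussian conditioning [15], Maurey's sampling argument [16], and the distance of a random vector from a subspace [17]. The first contraction step follows the idea of [3]. The model of adaptive matrix-vector queries is that of [18].

Section 2 describes the network and its faults. Section 3 contains the analysis. Section 4 works out examples, and Sect. 5 concludes.

## 2 Background

### 2.1 The BAM model

The layers $F_X$ and $F_Y$ have $n$ neurons each. The library pairs are the corresponding columns of two matrices $X,Y\in\{-1,1\}^{n\times m}$. Number the neurons $1,\dots,2n$, and let $u_j\in\{-1,1\}^m$ be the row of $X$ or $Y$ that belongs to neuron $j$. Kosko's rule sets $w_{ji}=u_j\cdot u_i$ for neurons in different layers, and $w_{ji}=0$ within a layer. A state is a vector $s=(x,y)\in\{-1,1\}^{2n}$.

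### 2.2 Non-reciprocal weight faults

The implemented weight from $i$ to $j$ is
$$\tilde w_{ji}=\beta_{ji}(1+\sigma z_{ji})\,w_{ji}.$$
Here $z_{ji}$ is standard normal. The factor $\beta_{ji}$ is 0 with probability $\epsilon$ and 1 otherwise. These variables are independent of each other and of the library, over all *ordered* pairs $(j,i)$. We rescale the weights to $H=A+G$, where
$$A_{ji}=\frac{\beta_{ji}w_{ji}}{(1-\epsilon)n},\qquad G_{ji}=\sigma A_{ji}z_{ji},\qquad \omega_{ji}=\sigma^2A_{ji}^2 .$$
We also write $A^0=(w_{ji}/n)$.

Let $F(s)=\operatorname{sgn}(Hs)$. Neuron $j$ is *unstable* in $s$ if $F(s)_j\ne s_j$. A round of recall computes $y^{t+1}$ from $x^t$, and then $x^{t+1}$ from $y^{t+1}$. Hence $x^t$ is the first half of $F^{2t}(x^0,y)$ for any $y$. The unstable neurons of $(x^t,y^{t+1})$ are those where $x^{t+1}\ne x^t$. Recall *halts* when there are none.

### 2.3 Probing procedures

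A *probing procedure* knows the library and the open faults, and may use private randomness. It submits real vectors $v$, called probes, and receives the net inputs $Hv$. Each probe may depend on all earlier answers. Finally it outputs a state. A round of recall costs two probes.

## 3 Analysis of BAM with non-reciprocal weight faults

### 3.1 Candidate halting states

**(1) Assumptions and notation.**

- The library bits are independent and uniform. The numbers $\kappa\in(0,1)$, $\epsilon\in[0,1)$ and $\lambda$ are fixed, $\log^6n\le m\le n^{1-\kappa}$, and (1) holds. Put $\tau^2=\lambda/(2\log n)$.
- Hamming distance is $d(\cdot,\cdot)$. Euclidean norm is $|\cdot|$, and operator norm is $\|\cdot\|$. The letter $\xi$ denotes a vector of independent uniform signs.
- The constants $c,C>0$ depend only on fixed parameters. We write $p\preceq q$ for $p\le n^{o(1)}q$, with a deterministic $o(1)$.
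- "W.h.p." means with probability tending to one. An event is *negligible* if its probability is smaller than every power of $1/n$.
- A *type* of order $k$ is a vector $\pi\in\mathbb R^k$ with nonzero entries such that
$$\gamma:=\min_\xi|\pi\cdot\xi|>0,\qquad \pi=\mathbb E[\xi\operatorname{sgn}(\pi\cdot\xi)].$$
For a list $J$ of $k$ distinct pairs, the state $s_j=\operatorname{sgn}(\pi\cdot u_{j,J})$ is a *mixture* of gap $\gamma$. The mixtures of order one are the library pairs and their negatives.

We use Hoeffding's inequality and the standard net, Hanson–Wright and Vapnik–Chervonenkis (VC) bounds [19]. We use the Chernoff bound in the following form. If $Z$ is a sum of independent indicators with mean $\mu$, then
$$\mathrm{Prob}\big(\mu/2-x\le Z\le2\mu+x\big)\ge1-2^{1-x}. \tag{2}$$

**(2) Useful lemmas.**

**Lemma 1** *Fix $k$. W.h.p. the library and the open faults have the following properties, uniformly in all indices.*

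*(a) $|A_{ji}|\le C\sqrt{m\log n}/n$, $\ \omega_{ji}\le C/n$, and $\sum_i\omega_{ji}=(1+o(1))\tau^2$. Also $\|X\|,\|Y\|\le2\sqrt n$ and $\|A-A^0\|=o(1)$.*

*(b) In each layer, the fraction of the $u_j$ in any intersection of two half-spaces differs by $o(1)$ from the probability that $\xi$ lies there.*

*(c) Let $|J|\le k$, let $g$ be a Boolean function of $\xi_J$, and put $\hat g=\mathbb E[\xi g(\xi_J)]\in\mathbb R^m$. The state $s=(x,y)$ with $s_j=g(u_{j,J})$ satisfies*
$$|X^Tx/n-\hat g|+|Y^Ty/n-\hat g|=o(1),\qquad (As)_j=\hat g\cdot u_j+o(1).$$
*Each value of $u_{j,J}$ occurs at least $cn$ times in each layer.*

*(d) Put $k_0=\lceil\log^2n\rceil$. Let $p_j\in[0,1]$ be weights on one layer with $\sum p_j\ge2k_0$. All but $k_0$ neurons $i$ of the other layer satisfy $\sum_j\omega_{ij}p_j\ge c\tau^2n^{-1}\sum_jp_j$.*

*Proof* (a) Hoeffding's inequality gives $|u_i\cdot u_j|\le3\sqrt{m\log n}$ for all $i\ne j$. This gives the first two bounds. The singular values of $X$ and $Y$ are $\sqrt n+O(\sqrt m)$, so $\sum_iw_{ji}^2=(1+o(1))mn$. Hoeffding's inequality in the $\beta_{ji}$ gives the row sums of $\omega$. Given the library, $A-A^0$ has independent centered entries of size $O(\sqrt{m\log n}/n)$. Its norm is therefore $O(\sqrt{m\log n/n})$.

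(b) These sets have VC dimension $O(m)=o(n)$.

(c) There are $O(m^k)$ choices of $J$ and $g$. By Hoeffding's inequality, both overlap errors have norm $O(\sqrt{m\log n/n})$, and the counts are as stated. The overlap error of one layer is independent of the $u_j$ of the other. A second application gives $(A^0s)_j=\hat g\cdot u_j+O(\sqrt{m/n}\log n)$. A third, in the $\beta_{ji}$, bounds $((A-A^0)s)_j$ by the same quantity.

(d) Fix a set $I$ of $k_0$ neurons in one layer, and condition on the $u_i$ of that layer. Their Gram matrix on $I$ has norm at most $m+3k_0\sqrt{m\log n}\le2m$. By the Chernoff and Hanson–Wright bounds, each $j$ in the other layer satisfies
$$\sum_{i\in I}\beta_{ij}w_{ij}^2\ge cmk_0$$
except with probability $Ce^{-ck_0}$, independently over $j$. The probability that some $I$ has $k_0$ exceptional $j$ is at most $2n^{2k_0}(Ce^{-ck_0})^{k_0}=o(1)$. Hence, for every $I$ and all admissible weights,
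$$\sum_{i\in I}\sum_j\omega_{ij}p_j\ge ck_0\tau^2n^{-1}\sum_jp_j .$$
So no $I$ consists entirely of neurons violating (d). ∎

After the next lemma, probabilities are conditional on a library and open faults satisfying Lemma 1. For a large constant $C_1$, define the increasing function
$$\psi(d)=C_1\frac dn\log\frac{2en}d,\qquad 0<d\le2n,\qquad \psi(0)=0 .$$

**Lemma 2** *(a) Given $A$, let $G^\circ$ have independent centered Gaussian entries with variances at most $\omega_{ji}$. Let $M$ be $A$, $G^\circ$ or $A+G^\circ$. W.h.p., for all $\Delta\in[-2,2]^{2n}$ with at most $d$ nonzero entries and all $u>\sqrt{\psi(d)}$,*
$$\#\{j:|(M\Delta)_j|\ge u\}\le d\,\psi(d)/u^2 . \tag{3}$$
*(b) W.h.p., for every state $s$, all but $o(n)$ entries of $Gs$ are $o(1)$.*

*Proof* (a) For fixed unit vectors $v,v'$, the number $v^TMv'$ is a sum of at most four terms. They come from the two blocks of $A^0$, from $A-A^0$, and from $G^\circ$. Each term is conditionally sub-Gaussian with variance parameter $C/n$. For the blocks of $A^0$, condition on $X$ and use $\|X\|\le2\sqrt n$. For the other terms use the entry bounds in Lemma 1(a).

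A union bound over $\binom{2n}d^2$ supports and nets of size $9^{2d}$ shows that, for every integer $d$, all $d\times d$ submatrices of $M$ have squared norm at most $\psi(d)/4$. Thus any $d$ entries of $M\Delta$ have sum of squares at most $d\psi(d)$. This implies (3).

(b) An entry of $Gs$ exceeds $(\log n)^{-1/4}$ in modulus with probability at most $2e^{-c\sqrt{\log n}}$, independently over rows. The probability that $n(\log n)^{-1/4}$ entries do so is at most $C^ne^{-cn(\log n)^{1/4}}$. Sum over the $4^n$ states. ∎

Each argument below uses Lemma 2 for a fixed finite list of matrices. We write $\mathcal G$ for the event that its conclusions hold for that list.

**Lemma 3** *Only finitely many types have gap at least a given positive number. Every type of order $k>1$ has $\gamma\le1/2$, with equality for $\pi=(\frac12,\frac12,\frac12)$.*

*Proof* Since $\pi_h\ne0$, flipping $\xi_h$ changes the sign of $\pi\cdot\xi$ for some $\xi$. Hence $|\pi_h|\ge\gamma$. Bessel's inequality gives $|\pi|\le1$, so $k\le\gamma^{-2}$. A type is determined by a Boolean function of $k$ variables, which proves finiteness.

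If $\gamma>1/2$, then $k\le3$. On at most three variables, $\operatorname{sgn}(\pi\cdot\xi)$ is a signed coordinate or a signed majority of three. The latter has gap $1/2$. ∎

**(3) Classification.**

**Lemma 4** *Fix $\gamma_0,r>0$ and $\theta<1$. On $\mathcal G$, for large $n$, every state $s$ with at most $n^\theta$ unstable neurons satisfies one of the following.*

*(A) Each layer has at least $n/\log n$ neurons with $|(As)_j|\le\gamma_0$.*

*(B) The state is within distance $rn$ of a mixture of gap at least $\gamma_0/2$.*

*Proof* Suppose there is a sequence of counterexamples $s=(x,y)$ with $n\to\infty$. Put $q=X^Tx/n$ and $q'=Y^Ty/n$. Both have norm at most 2. By Lemmas 1(a) and 2(b), all but $o(n)$ net inputs equal $u_j\cdot q+o(1)$ in $F_Y$ and $u_j\cdot q'+o(1)$ in $F_X$. The empirical second moments of these signals are bounded, so exceptional neurons contribute $o(1)$ to their averages. Using Lemma 1(b),
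$$q\cdot q'=\frac1n\sum_{j\in F_Y}|u_j\cdot q|+o(1)=\frac1n\sum_{j\in F_X}|u_j\cdot q|+o(1)\ge|q|^2-o(1).$$
The same holds with $q$ and $q'$ exchanged. Therefore $|q-q'|\to0$.

Since (A) fails, Lemma 1(b) gives $\mathrm{Prob}(|q\cdot\xi|<\gamma_0/2)\to0$. Order the coordinates of $q$ by decreasing modulus. Along a subsequence, $q$ converges coordinatewise to some $\pi\in\ell^2$, and $|q|^2\to|\pi|^2+v$. By Lindeberg's theorem, $q\cdot\xi$ converges in law to $\pi\cdot\xi$ plus an independent normal variable of variance $v$. This law has no mass in $(-\gamma_0/2,\gamma_0/2)$. Hence $v=0$, $q\to\pi$ in $\ell^2$, and $|\pi\cdot\xi|\ge\gamma_0/2$ almost surely.

Let $J=\{h:|\pi_h|\ge\gamma_0/2\}$, so that $|J|\le16/\gamma_0^2$. Flipping a coordinate outside $J$ cannot carry $\pi\cdot\xi$ across the empty interval. Thus $\operatorname{sgn}(\pi\cdot\xi)$ is almost surely a function $g(\xi_J)$. Averaging over the other coordinates gives $g(\xi_J)\,\pi_J\cdot\xi_J\ge\gamma_0/2$.

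By Lemma 1(b), all but $o(n)$ neurons of both layers have $g(u_{j,J})\,u_j\cdot q>\gamma_0/4$. Hence $s_j=g(u_{j,J})$ for all but $o(n)$ neurons. Lemma 1(a,c) now gives $|q-\hat g|\to0$, so $\pi=\hat g$. Thus $\pi_J$ is a type of gap at least $\gamma_0/2$, and (B) holds. This is a contradiction. ∎

### 3.2 Error correction

Fix a type of gap $\gamma$ and a mixture $s_0$ of this type. Fix $r>0$ with $\psi(rn)\le\gamma^2/8$. Let $B$ be the ball of radius $rn$ about $s_0$. We show that recall shrinks $B$ to a much smaller ball.

**(1) Notation.** Choose $0<a\le\gamma^2/\lambda$ with $a<1$, and a fixed integer $L\ge1$. We use two settings.

- **(S1)** $a>1/2$ and $\eta=(1-a)/(L-\frac12)$, with $L$ so large that $\frac72\eta\le2a-1$.
- **(S2)** $a<1/2$ and $\eta=a/(L+3)$.

Put
$$\phi=n^{-a},\qquad b_l=n^{-l\eta},\qquad d_l=n\phi\,b_l .$$
In both settings $b_L\ge n^{3\eta}\phi$ and $d_{L-1}\ge n^{\eta/2}$. In (S1), $d_L=n^{-\eta/2}$. In (S2), $d_L=n^{1-2a+3\eta}$.

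Split the noise into independent Gaussian matrices, $G=G^{(0)}+\dots+G^{(L)}$. For $l\ge1$ the entries of $G^{(l)}$ have variances $(b_l/\tau)^2\omega_{ji}$, and $G^{(0)}$ carries the remaining variance. Define
$$H^{(l)}=A+G^{(0)}+\dots+G^{(l)},\qquad h^l=H^{(l)}s_l,\qquad s_{l+1}=\operatorname{sgn}h^l .$$
Note that $s_l$ is independent of $G^{(l)},\dots,G^{(L)}$.

**(2) Localization.**

**Lemma 5** *The following hold on $\mathcal G$, outside an event that has probability $o(1)$ in (S1) and is negligible in (S2).*

*(a) $F(B)\subset B$ and $d(s_L,s_0)=o(n)$. For all $s\in B$ and $t\ge C\log n$, we have $d(F^t(s),s_L)\preceq d_L$.*

*(b) In (S2), every $s\in B$ with at most $d_L$ unstable neurons has $d(s,s_L)\preceq d_L$.*

*(c) In (S2) with $a=\gamma^2/\lambda$, each layer has $\succeq d_L$ neurons with $|(H^{(L-1)}s_L)_j|\le2b_L$.*

*Proof* Let $1\le l\le L$, and let $\Delta\in[-2,2]^{2n}$ have $\preceq d_{l-1}$ nonzero entries. For each $M=H^{(l')}$, (3) gives
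$$\#\{j:|(M\Delta)_j|\ge b_l\}\preceq\frac{d_{l-1}^2}{nb_l^2}=n^{1+2\eta}\phi^2\le n^{-\eta}d_L . \tag{4}$$
The condition for (3) holds because $d_{l-1}/n\le n^{-2\eta}b_l^2$.

Let $U_l=\{j:|h^l_j|\le b_{l+1}\log^2n\}$. We prove by induction on $0\le l<L$ that
$$|U_l|\preceq d_{l+1},\qquad d(s_{l+1},s_l)\preceq d_l . \tag{5}$$
In the situation of (c), we also prove that each layer has $\succeq d_{l+1}$ neurons with $|h_j^l|\le b_{l+1}$.

For $l=0$, the variables $s_{0,j}h^0_j$ are independent normals with variances $(1+o(1))\tau^2$. By Lemma 1(c), their means are at least $\gamma-o(1)$, and equal $\gamma+o(1)$ for $cn$ neurons in each layer. Their densities within $o(1)$ of zero are $\preceq n^{-\gamma^2/\lambda}$, with a matching lower bound for those $cn$ neurons. Each is negative with probability $\preceq\phi$. The claims follow from (2) with $x=\log^2n$.

For $l\ge1$, put
$$\bar h^l=H^{(l-1)}s_l=h^{l-1}+H^{(l-1)}(s_l-s_{l-1}).$$
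By (4) and the induction hypothesis, $\preceq d_l$ neurons have $|\bar h^l_j|\le2b_l\log n$. In the situation of (c), each layer has $\succeq d_l$ neurons with $|\bar h_j^l|\le2b_l$. For $l=L$ this is (c).

Given $G^{(0)},\dots,G^{(l-1)}$, the entries of $h^l-\bar h^l=G^{(l)}s_l$ are independent centered normals with standard deviations $(1+o(1))b_l$. The conditional mean of $|U_l|$ is therefore $\preceq d_lb_{l+1}/b_l=d_{l+1}$. In the situation of (c), the conditional mean of the count in the smaller window is $\succeq d_{l+1}$ in each layer. Apply (2). At the last stage of (S1), use Markov's inequality instead, which gives $U_{L-1}=\emptyset$ w.h.p.

Outside a negligible event, all entries of $G^{(l)}s_l$ have modulus at most $b_l\log n$. Then $s_{l+1}$ and $s_l$ can differ only on $U_{l-1}$ and on the exceptional set in (4). This proves (5).

Next, let $N(u)=\#\{j:s_{0,j}(Hs_0)_j\le u\}$. By (3),
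$$d(F(s),s_0)\le N(u)+\tfrac12d(s,s_0)\quad\text{whenever }\psi(d(s,s_0))\le u^2/2. \tag{6}$$
Gaussian tails and (2) give $N(\gamma/2)\preceq n^{1-a/4}$ and $N(1/\log n)\preceq d_0$. With $u=\gamma/2$, (6) shows that $B$ is invariant and is mapped within distance $n^{1-a/8}$ of $s_0$ in $O(\log n)$ steps. With $u=1/\log n$, a further $O(\log n)$ steps bring the distance to $\preceq d_0$.

Finally, suppose $l<L$ and $d(s,s_l)\preceq d_l$. We have
$$Hs-h^l=H(s-s_l)+\sum_{l'>l}G^{(l')}s_l .$$
Outside a negligible event, all entries of the last sum have modulus at most $b_{l+1}\log n$. By (4) and (5), $d(F(s),s_{l+1})\preceq d_{l+1}$. Iterating proves (a).

For (b), apply (6) and the last implication to $s$ itself, using $d(s,F(s))\le d_L$ at each stage. ∎

**(3) Convergence.**

**Theorem 1** *Let $s_0$ be a mixture of gap $\gamma$, with type and indices fixed in advance. W.h.p. the following hold.*

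*(a) If $\lambda<2\gamma^2$, then $B$ contains exactly one fixed point. It is at distance $o(n)$ from $s_0$, and equals $F^t(s)$ for all $s\in B$ and $t\ge C\log n$.*

*(b) If $\lambda\ge2\gamma^2$ and $\zeta>0$ is fixed, then all $F^t(s)$ with $s\in B$ and $t\ge C\log n$ lie in one ball of radius $n^{\theta_\gamma+\zeta}$.*

*(c) A given library pair is a fixed point if $\lambda<1$, and is not if $\lambda>1$. If $\lambda<1/(2-\kappa)$, all library pairs are fixed points, and each attracts its whole ball in $O(\log n)$ steps.*

*Proof* For (a), use Lemma 5(a) in (S1). The distance to $s_L$ is eventually less than one. For (b), use (S2) with $a$ close to $\gamma^2/\lambda$ and $L$ large.

For (c), the neurons of a library pair are unstable independently, each with probability $n^{-1/\lambda+o(1)}$. This gives the first assertion. Also $\mathbb EN(1/\log n)\preceq n^{1-1/\lambda}$. If $1/\lambda>2-\kappa$, then w.h.p. $N(1/\log n)=0$ for all $m$ pairs. Apply (6) with $u=\gamma/2$ and then with $u=1/\log n$. ∎

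### 3.3 States that cannot be reached

Suppose a procedure outputs a nearly stable state $s$. We will show that many signs of $s$ remain unpredictable as long as $s$ is far from the span of the probes. This keeps $s$ far from the span after the next probe as well. Since $s$ can be submitted as a last probe, we reach a contradiction. The state $s$ depends on all the answers, so we run the argument simultaneously for every short sketch of it.

**(1) Notation.** We treat two cases together. In both, $0<\eta\le\kappa/100$.

- **Case A.** The set $\mathcal S$ consists of the states satisfying (A) of Lemma 4 with $\gamma_0^2=\lambda\eta/2$. Put $\phi=1$, $b=\tau$, $\bar s=0$, $G'=G$ and $G''=0$.
- **Case B.** The set $\mathcal S$ is the ball $B$ about a mixture with $a=\gamma^2/\lambda<1/2$. Use (S2) with $L\ge20$. Put $\phi=n^{-a}$, $b=b_L=n^{3\eta}\phi$, $\bar s=s_L$, $G''=G^{(L)}$ and $G'=G-G''$.

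Define
$$D=n\phi^2,\qquad K=n^{-5\eta}D,\qquad\delta=n^{-2\eta}\phi,\qquad\delta'=\delta/\log n .$$
In Case A, let $R$ be the set of all neurons. In Case B, let $R$ consist of the first $\lceil n^{5\eta/2}D\rceil$ neurons of each layer with $|((A+G')\bar s)_j|\le2b$. Lemma 5(c) supplies these neurons. If there are too few, put $R=\emptyset$.

**(2) The main lemma.**

**Lemma 6** *Suppose $D\ge n^{101\eta}$, and a procedure makes at most $n^{-101\eta}D$ probes. On $\mathcal G$, outside a negligible event, its output is not a state of $\mathcal S$ with at most $K$ unstable neurons.*

*Proof* **Step 1: exposing the noise.** We rewrite the procedure as a sequence of probes of $G'$. Let $\mathcal F_t$ be the information after $t$ probes. Private randomness is included in $\mathcal F_0$. In Case A put $t_0=0$.

In Case B, each $G^{(l)}$ with $l<L$ is a deterministic multiple of $G'$ plus a remainder. The remainders are jointly independent of $G'$ and $G''$, and we include them in $\mathcal F_0$. We first submit $s_0,\dots,s_L$, each of which is computable from the preceding answers, and put $t_0=L+1$. At time $t_0+1$ we submit the zero vector and reveal all of $G''$. We then run the given procedure.

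In both cases the output $s$ is submitted as the last probe. We may take the total number $T\le n^{-100\eta}D$ of probes to be deterministic. Let $V_t$ be the span of the first $t$ probes. It is $\mathcal F_{t-1}$-measurable. The set $R$ and the vector $\bar s\in V_{t_0}$ are $\mathcal F_{t_0}$-measurable.

The variances of $G'$ are $\omega'_{ji}=(1-o(1))\omega_{ji}$. Give row $j$ the semidefinite inner product $\langle v,v'\rangle_j=\sum_i\omega'_{ji}v_iv'_i$. Apply Gram–Schmidt to the probes in this inner product, obtaining $e_{j1},\dots,e_{jT}$. Put $e_{jt}=0$ when the new component has norm zero. Let
$$P_j^tv=\sum_{t'\le t}\langle v,e_{jt'}\rangle_j\,e_{jt'},\qquad\nu_{jt}=G'_j\cdot e_{jt}.$$
By induction on $t$, the rows of $G'$ remain independent given $\mathcal F_t$, and their unexposed orthogonal components keep their Gaussian laws. Thus, given $\mathcal F_{t-1}$, the $\nu_{jt}$ are independent over $j$, and standard normal unless $e_{jt}=0$.

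Take further independent standard normals $\nu_j$. Outside a negligible event, all $|\nu_{jt}|$ and $|\nu_j|$ are at most $\log n$.

**Step 2: sketches and ideal inputs.** The nonzero entries of $s-\bar s$ have modulus $\iota$, where $\iota=1$ in Case A and $\iota=2$ in Case B. Put $N_0=\lceil n^{-6\eta}D\rceil$. A *sketch* $\hat\Delta$ is $\iota d/N_0$ times a sum of $N_0$ signed coordinate vectors, where $d\in\{0,\dots,2n\}$. There are at most $(2n+1)(4n)^{N_0}=e^{o(K)}$ sketches.

Fix a sketch. Put $\hat v_j=\sum_i\omega_{ji}$ in Case A and $\hat v_j=2\sum_i\omega'_{ji}|\hat\Delta_i|$ in Case B. Put $v_j=\hat v_j+n^{-16\eta}\phi^2$. Let $t_j$ be the last $t\le T$ with $\|P_j^t\hat\Delta\|_j^2\le v_j$, and set
$$M_j(t)=G'_j\cdot P_j^{\min(t,t_j)}\hat\Delta,\qquad Q_j(t)=\big\|P_j^{\min(t,t_j)}\hat\Delta\big\|_j^2 .$$
The *ideal inputs* and their signs are
$$\Theta_j=(H\bar s)_j+A_j\cdot\hat\Delta+M_j(T)+\sqrt{v_j-Q_j(T)}\;\nu_j,\qquad\hat s_j=\operatorname{sgn}\Theta_j .$$

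The event $\{t\le t_j\}$ and the number $Q_j(t)$ are $\mathcal F_{t-1}$-measurable. Given $\mathcal F_{t-1}$, the increments $M_j(t)-M_j(t-1)$ are independent centered normals with variances $Q_j(t)-Q_j(t-1)$. Backward induction on $t$ therefore gives the following exact description.

For $t_0<t\le T$, the $\Theta_j$ are independent normals given $\mathcal F_t$, with variances $S_j(t)=v_j-Q_j(t)$. Given $\mathcal F_{t_0}$, they are independent normals with means and variances
$$((A+G')\bar s)_j+A_j\cdot\hat\Delta+M_j(t_0),\qquad S_j(t_0)=v_j-Q_j(t_0)+\operatorname{Var}\big((G''\bar s)_j\mid\mathcal F_{t_0}\big). \tag{7}$$
In both cases $S_j(t_0)\ge b^2/2$. Write $p_j(t)=\operatorname{Var}(\hat s_j\mid\mathcal F_t)$.

**Step 3: estimates for all sketches.** Let $R'$ be the part of $R$ in either layer. Let $\operatorname{dist}_{i,R}$ denote distance in the seminorm $(\sum_{j\in R}\omega'_{ij}x_j^2)^{1/2}$. Outside a negligible event, the following hold for all sketches, both layers, all $i$ and all $t_0<t\le T$:
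$$\#\{j\in R':|\Theta_j|\le\delta'\}\ge\tfrac12\sum_{j\in R'}\mathrm{Prob}(|\Theta_j|\le\delta'\mid\mathcal F_{t_0})-K, \tag{8}$$
$$\#\{j\in R:|\Theta_j|\le n^{-6\eta}\phi\}\le2K, \tag{9}$$
$$\#\{j\in R':S_j(t-1)\ge\delta^2,\ |\Theta_j|\le\delta'\}\le10\sum_{j\in R'}p_j(t-1)+2K, \tag{10}$$
$$\operatorname{dist}_{i,R}(\hat s,V_t)\ge\Big(\sum_{j\in R}\omega'_{ij}p_j(t-1)\Big)^{1/2}-C\sqrt{K/n}. \tag{11}$$
It suffices to show that each inequality fails with probability at most $Ce^{-cK}$.

Inequality (8) is (2). So is (9), because the conditional mean of its count is at most $C|R|n^{-6\eta}\phi/b\preceq n^{-6\eta}D$.

For (10), let $\Theta$ be normal with mean $\mu$ and variance $S\ge\delta^2$. If $|\mu|\le\sqrt S\log n$, its densities at $x$ and $-x$ have ratio at most $e^2$ for $|x|\le\delta'$. Otherwise $\mathrm{Prob}(|\Theta|\le\delta')\le n^{-2}$. In either event,
$$\mathrm{Prob}(|\Theta|\le\delta')\le5\operatorname{Var}(\operatorname{sgn}\Theta)+n^{-2}.$$
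Now apply (2) given $\mathcal F_{t-1}$.

For (11), condition on $\mathcal F_{t-1}$. The subspace is then fixed and has dimension at most $T\le K$. The mean squared distance is at least $\sum_{j\in R}\omega'_{ij}p_j(t-1)-CT/n$. The distance is a convex function of $\hat s$ with Lipschitz constant $C/\sqrt n$. Talagrand's inequality [20] states that a convex 1-Lipschitz function of independent variables in $[-1,1]$ deviates from its median by $x$ or more with probability at most $4e^{-x^2/16}$. In particular, its median and root mean square differ by at most a constant. Taking $x=\sqrt K$ gives (11).

**Step 4: choosing a sketch.** Fix a realization on which $\mathcal G$ and all the preceding estimates hold, including Lemma 5 in Case B. Suppose that $s\in\mathcal S$ has at most $K$ unstable neurons. Put $\Delta=s-\bar s\in V_T$. Its support $I$ has size $d\le n^{4\eta}D$, by Lemma 5(b) in Case B.

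Draw $N_0$ independent uniform indices from $I$. Form the sketch with these indices, the corresponding signs of $\Delta$, and this value of $d$. If $I$ is empty, take $\hat\Delta=0$. Averaging over this sampling only, every vector $w$ satisfies
$$\mathbb E\big(w\cdot(\hat\Delta-\Delta)\big)^2\le4n^{10\eta}\sum_{i\in I}w_i^2. \tag{12}$$
Consider the four errors
$$\frac{|A_j\cdot(\hat\Delta-\Delta)|}{\phi},\qquad\frac{\|P_j^T(\hat\Delta-\Delta)\|_j}{\phi},\qquad\frac{|G'_j\cdot P_j^T(\hat\Delta-\Delta)|}{\phi},\qquad\frac{\big|\hat v_j-\|\Delta\|_j^2\big|}{\phi^2}.$$
We apply (12) to their numerators, using Lemma 1(a).

- For the first, $\sum_{i\in I}A_{ji}^2\le Cdm\log n/n^2\le Cn^{-96\eta}\phi^2\log n$.
- For the second, use the $T$ vectors $(\omega'_{ji}e_{jt,i})_i$. Their squared norms sum to at most $CT/n\le Cn^{-100\eta}\phi^2$.
- For the third, use $(\omega'_{ji}\sum_t\nu_{jt}e_{jt,i})_i$. Its squared norm is at most $CT\log^2n/n$.
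- The fourth is zero in Case A. In Case B use $(\omega'_{ji}\Delta_i)_i$, whose squared norm is at most $Cd/n^2\le Cn^{-97\eta}\phi^4$.

Each error thus has mean square at most $n^{-80\eta}$. Call $j\in R$ *accurate* if all four errors are at most $n^{-20\eta}$. Since $|R|\le n^{4\eta}D$, some sketch leaves at most $K$ neurons of $R$ inaccurate. We fix that sketch.

Let $\rho_j(t)=\|\Delta-P_j^t\Delta\|_j$. Since $\|\Delta\|_j\le Cn^{2\eta}\phi$, every accurate $j$ satisfies
$$\rho_j(t)^2\le v_j-\|P_j^t\hat\Delta\|_j^2\le\rho_j(t)^2+2n^{-16\eta}\phi^2\qquad(0\le t\le T). \tag{13}$$
In particular, $t_j=T$ for these neurons.

**Step 5: comparing ideal and real inputs.** We have $\rho_j(T)=0$ and $G'_j\cdot P_j^T\Delta=G'_j\cdot\Delta$. By (13), every accurate $j$ satisfies
$$|\Theta_j-(Hs)_j|\le n^{-7\eta}\phi+|(G''\Delta)_j| .$$
In Case B apply (3) to $(\tau/b)G''$. The number of neurons with $|(G''\Delta)_j|\ge n^{-7\eta}\phi$ is $\preceq n^{28\eta-2a}D$. This is less than $K$, since $a\ge23\eta$. Counting these neurons, the inaccurate ones, the unstable ones and those in (9), we obtain
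$$\#\{j\in R:\hat s_j\ne s_j\}\le5K. \tag{14}$$

We also claim that, in each layer,
$$\sum_{j\in R'}\mathrm{Prob}(|\Theta_j|\le\delta'\mid\mathcal F_{t_0})\ge n^{-3\eta}D. \tag{15}$$
In Case A, at least $n/\log n-K$ accurate neurons have mean of modulus at most $\gamma_0+o(1)$ and variance $(1+o(1))\tau^2$. Each contributes $\succeq n^{-\eta/2}\delta'$, which gives (15).

In Case B, (3) shows that only $\preceq d_L^2/(nb^2)=D$ neurons have $|A_j\cdot\Delta|>b$. For accurate $j$ we have $v_j\le Cn^{4\eta}\phi^2$, and so $|M_j(t_0)|\le\sqrt{v_jt_0}\,\log n\le b$. By (7), at least half of $R'$ has mean of modulus at most $5b$ and variance in $[b^2/2,2b^2]$. The sum is at least $cn^{5\eta/2}D\,\delta'/b$, which again gives (15).

**Step 6: the output never enters the span.** We prove by induction on $t\ge t_0$ that all but $2K$ neurons of $R$ have $S_j(t)\ge\delta^2$. At $t_0$ this follows from $S_j(t_0)\ge b^2/2$.

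Suppose it holds at $t-1$. By (8), (10) and (15), each layer satisfies
$$\sum_{j\in R'}p_j(t-1)\ge cn^{-3\eta}D .$$
Since $\bar s\in V_t$, we have $\rho_i(t)\ge\operatorname{dist}_{i,R}(s,V_t)$. Lemma 1(d), (11) and (14) now give, for all but $2k_0$ neurons $i$,
$$\rho_i(t)\ge c\tau n^{-3\eta/2}\phi-Cn^{-5\eta/2}\phi\ge\delta . \tag{16}$$
By (13), those that are accurate have $S_i(t)\ge\delta^2$. This completes the induction.

At $t=T$, (16) contradicts $\rho_i(T)=0$. ∎

**(3) Reachable states.**

**Theorem 2** *Fix $0<\theta<1$ and $r>0$. Let $s$ be the output of any probing procedure that makes at most $n^\theta$ probes. W.h.p., either $s$ has more than $n^\theta$ unstable neurons, or $s$ is within distance $rn$ of a mixture with $\theta_\gamma\le\theta$.*

*Proof* Choose $\eta\le\kappa/100$ with $101\eta<1-\theta$, and put $\gamma_0^2=\lambda\eta/2$. By Lemma 3, finitely many types have gap at least $\gamma_0/2$. Decrease $r$ so that it is admissible in Sect. 3.2 for all of them.

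Suppose $s$ has at most $n^\theta$ unstable neurons, and apply Lemma 4. Case A of Lemma 6 excludes alternative (A).

For each of the finitely many types with $\theta_\gamma>\theta$, use Case B. Here $D=n^{\theta_\gamma}$. Take $L$ so large that the corresponding $\eta$ satisfies $\eta\le\kappa/100$ and $101\eta<\theta_\gamma-\theta$. Lemma 6 excludes the ball about any given mixture of this type, outside a negligible event. There are polynomially many such mixtures, and they share the splitting of $G$ and the event $\mathcal G$. A union bound excludes them all. ∎

### 3.4 Summary

Let the stimulus be independent of the Gaussian noise. Unless stated otherwise, it may depend arbitrarily on the library and the open faults.

**Corollary** *Under the assumptions of Sect. 3.1, each of the following holds w.h.p.*

1. *Let $\lambda<2$. Corrupt a given library pattern in $\rho n$ positions fixed in advance, where $\rho<1/2$ is constant. Recall halts in $O(\log n)$ rounds with $o(n)$ errors, and with none if $\lambda<1$.*
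2. *Let $\lambda>2$ and $0<\theta<1-2/\lambda$. Recall does not halt within $n^\theta$ rounds.*
3. *Let $\lambda<1/2$. Recall from the majority of three given patterns halts in $O(\log n)$ rounds, at a state whose overlap with every library pair has modulus at most $1/2+o(1)$.*
4. *Let $\lambda>1/2$, $0<\theta<1-1/(2\lambda)$ and $r>0$. If recall halts within $n^\theta$ rounds, it does so within distance $rn$ of a library pair or its negative. If also $\lambda<1/(2-\kappa)$, the halting state is exactly that pair or its negative.*
5. *Start recall from a given mixture with $\theta_\gamma>0$, and fix $0<\zeta<\theta_\gamma$. For all $C\log n\le t\le n^{\theta_\gamma-\zeta}$,*
$$n^{\theta_\gamma-\zeta}\le d(x^{t+1},x^t)\le n^{\theta_\gamma+\zeta}.$$

*Proof* In statement 1, $X^Tx^0/n$ is within $o(1)$ of $1-2\rho$ times a coordinate vector, by Hoeffding's inequality. By Lemmas 1(a) and 2(b), $y^1$ has $o(n)$ errors. The remaining recall is read off from the iterates of $F$ on a state in $B$, so Theorem 1(a,c) applies.

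Statement 3 follows from Theorem 1(a) with $\gamma=1/2$ and Lemma 1(a,c).

For statements 2 and 4, let the procedure run recall and output the halting state, if there is one. Apply Theorem 2 with a slightly larger $\theta$, together with Lemma 3. Exactness follows from Theorem 1(c).

The upper bound in statement 5 is Theorem 1(b). For the lower bound, output the first state in the stated range that violates it, and use Theorem 2 with $\theta=\theta_\gamma-\zeta/2$. This state is within $o(n)$ of the starting mixture. By Lemmas 1(a,c) and 3, it is at distance at least $cn$ from every mixture of larger gap. ∎

## 4 Examples

The results are asymptotic, and we report no simulations. The majority of $k$ pairs, for odd $k$, has gap $2^{1-k}\binom{k-1}{(k-1)/2}$. Its halting threshold is $\lambda=2\gamma^2$.

| State | Gap $\gamma$ | Halting threshold for $\lambda$ |
|---|---|---|
| Library pair | $1$ | $2$ |
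| Majority of 3 | $1/2$ | $1/2$ |
| Majority of 5 | $3/8$ | $9/32$ |
| Majority of 7 | $5/16$ | $25/128$ |

For instance, take $m=\lfloor\sqrt n\rfloor$, $\epsilon=0$ and $\sigma^2=0.3\sqrt n/\log n$. Then $\kappa=1/2$ and $\lambda=0.6$. W.h.p. every library pair is an exact fixed point and corrects a linear number of errors in $O(\log n)$ rounds. Recall from a given majority of three instead changes $n^{1/6+o(1)}$ neurons per round, for at least $n^{1/6-o(1)}$ rounds. A timer of $\log^2n$ rounds therefore separates the two outcomes, without any access to the library.

## 5 Conclusion

We have determined where recall halts in a BAM with strong, independent Gaussian noise in its two directions. Relative to the capacity of [6], false halting ends at load $1/2$, exact storage of a given pair ends at load $1$, and halting near a given pair ends at load $2$. For $1/2<\lambda<1/(2-\kappa)$, prompt halting certifies with high probability that the output is a library pair or its negative.

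The scope has three limits. First, the analysis assumes equal layers and a Gaussian noise variance that grows polynomially, so it does not cover a fixed variance or open faults alone. Second, non-halting is proved for the stated polynomial times and for procedures with no prior knowledge of the noise. Third, we neither count spurious fixed points nor claim that none exist. The theorems show that, above load $1/2$, any that survive are out of reach on these time scales.
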